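# The Statistical Price of Block-Wise Second Moments: Nearly Tight Generalization Bounds for FedAdamW on Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAdamW (Liu et al. 2025) saves communication by sharing only $B$ block means of AdamW's second moment. We determine how $B$ affects generalization for convex, Lipschitz, smooth losses on heterogeneous clients. Up to logarithms, and with the scale parameters fixed, reaching excess risk $\delta$ with the best weight decay takes
$$\sqrt B/\delta^2+B/\delta$$
training examples in the worst case, with no dependence on the model dimension. The upper bound holds for small steps and enough rounds when the adaptive denominators vary slowly. This is so if $1-\beta_2$ is small relative to the step size, or if the denominators are held fixed in the final rounds. It covers momentum, local steps, client sampling and the global correction. It improves on the $B/\delta^2$ given by uniform stability and a union bound. The lower bound holds for the unmodified algorithm whenever the step size and $1-\beta_2$ are small enough. It uses a small stabilizer, an even number of clients, and instances of large dimension and smoothness constant. In their common regime, the two bounds match up to logarithms at every weight decay for which the error is below the natural scale of the loss.

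## 1 Introduction

Federated learning (FL) trains one model on data that stay with many clients (McMahan et al. 2017). For Transformers, the preferred local optimizer is AdamW (Loshchilov and Hutter 2019), whose second-moment estimate is as large as the model. **FedAdamW** (Liu et al. 2025) splits the parameters into $B$ blocks and communicates one mean of this estimate per block.

Liu et al. report that block averaging also helps generalization. Their PAC-Bayesian bound does not explain this: it sums over all $d$ parameters and does not involve $B$. We ask how many examples FedAdamW needs as a function of $B$. There are three difficulties.

- **Challenge 1: The regularizer depends on the data.** Decoupled weight decay acts as a ridge penalty whose $B$ weights are computed from training gradients. One example can change all of them, so the stability theory of regularization does not apply.
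- **Challenge 2: Stability tails are too heavy.** A union bound over the weights, applied to the best tail bound for stable algorithms, loses a factor $B$.
- **Challenge 3: A lower bound must follow the algorithm.** It is not enough that some weights overfit. The second moments must actually move to those weights.

Let $n$ be the total sample size, $G$ the Lipschitz constant, $G_g$ a bound on gradient entries, and $D$ a bound on the norm of a minimizer. For weight decay $\lambda$ and stabilizer $\epsilon$, put $\mu=\lambda\epsilon$, $\Lambda=1+G_g/\epsilon$, and
$$
\mathcal E_B=\Lambda\mu D^2+\frac{\sqrt B\,G^2}{\mu n}+\frac{\sqrt\Lambda\,B\,GD}{n}.\tag{1}
$$

**Our contributions**, for convex losses and $B\le n$, are the following.

- **A dimension-free upper bound.** The expected excess risk and generalization gap are $\tilde O(\mathcal E_B)$, plus an explicit remainder. The remainder is small for small steps, many rounds and slowly varying denominators (Theorem 3).
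- **A matching lower bound.** For a small stabilizer and an even number of clients, there is an instance with long-run excess risk $\tilde\Omega(\min\{GD,\mathcal E_B\})$. This holds for all small enough step sizes and $1-\beta_2$, in any ratio (Theorem 4).
- **The sample complexity.** Where both results apply, the best weight decay gives worst-case error of order $\sqrt\Lambda\,GD\,(B^{1/4}/\sqrt n+B/n)$, up to logarithms and truncation at $GD$ (Corollary 5).

## 2 Related Work

**• Adaptive optimization in FL.** Adaptivity can be placed at the server (Reddi et al. 2021) or at the clients (Chen, Li, and Li 2020; Sun et al. 2023). Block-wise second moments also appear in Adam-mini (Zhang et al. 2024). Recent work treats private FedAdamW (Liu et al. 2026) and convergence for general client preconditioners (Wang, Dadras, and Yurtsever 2026). We know of no earlier result that determines the sample complexity in terms of the number of blocks.

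**• Decoupled weight decay.** The view of AdamW as ridge regularization with moving weights is due to Loshchilov and Hutter (2019) and Zhou et al. (2024). Xie and Li (2024) characterize full-batch limits, and Wang and Ning (2026) show that the continuous-time dynamics need not converge. Wilson et al. (2017) give an example on which coordinate-wise adaptive methods generalize worse than gradient descent.

**• Stability.** A fixed ridge penalty of strength $\mu$ has expected generalization gap $O(G^2/(\mu n))$ (Bousquet and Elisseeff 2002; Shalev-Shwartz et al. 2009). At confidence $1-e^{-p}$, stability bounds multiply this by $p$ (Feldman and Vondrák 2019; Bousquet, Klochkov, and Zhivotovskiy 2020; Klochkov and Zhivotovskiy 2021; Nguyen-Cung and Nguyen 2026). For general stable algorithms this factor is necessary (Dewasurendra 2026). Our problem requires $p\approx B$. Like the first two of these tail bounds, our proof works scale by scale, but it uses the effect of deleting a *random* subset of the data.

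**• Stochastic convex optimization.** Empirical risk minimization has worst-case error $\tilde\Theta(d/n+1/\sqrt n)$ (Feldman 2016; Carmon, Livni, and Yehudayoff 2024). We borrow the use of nonnegative Bregman divergences from the latter paper, and losses that penalize only unseen examples from the former. Encoding the sample in the parameters is an idea used by Schliserman, Sherman, and Koren (2024), Livni (2024), and Burla and Livni (2026). The last is the closest lower bound: $\Omega(1/(\mu n^{3/2}))$ for a fixed strongly convex objective on the unit ball. Our construction makes the second moments carry an error-correcting check of the sample, which is the source of the factor $\sqrt B$.

## 3 FL Problem Setup

Each of $N$ clients holds $n/N$ independent examples from its own distribution. List them as $z_1,\dots,z_n$, with $n\ge2$, and set
$$
\hat f(x)=\frac1n\sum_{j=1}^n\ell(x;z_j),\qquad f(x)=\mathbb E\hat f(x).
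$$

**Assumption 1 (Convexity and smoothness).** Each $\ell(\cdot;z)$ is convex and $L$-smooth on $\mathbb R^d$.

**Assumption 2 (Bounded gradients).** $\|\nabla\ell\|\le G$ and $\|\nabla\ell\|_\infty\le G_g$.

**Assumption 3 (Bounded minimizer).** $f$ is finite and attains its minimum $f^\star$ at some $x^\star$ with $\|x^\star\|\le D$.

Nothing else is assumed about how the clients differ. Vector products, quotients and roots are coordinate-wise. The letters $c,C$ denote positive absolute constants. Tildes hide logarithms of $n$ and $\Lambda$.

**The algorithm.** Fix a partition of the coordinates into $B$ blocks. Fix $\eta,\lambda,\epsilon>0$, $\alpha,\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. Start from $x^0=\bar v^0=\Delta^0=0$. In round $r=0,\dots,R-1$, the server samples $S$ clients uniformly. Each sets $x_i^{r,0}=x^r$, $m=0$ and $v=\bar v^r$. For $k=1,\dots,K$, it draws a fresh uniform mini-batch from its training data, computes the gradient $g$ at $x_i^{r,k-1}$, and updates
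$$
\begin{aligned}
&m\leftarrow\beta_1m+(1-\beta_1)g,\qquad v\leftarrow\beta_2v+(1-\beta_2)g^2,\\
&\hat m_i^{r,k}=\frac{m}{1-\beta_1^k},\qquad s_i^{r,k}=\sqrt{\frac{v}{1-\beta_2^{rK+k}}}+\epsilon,\\
&x_i^{r,k}=x_i^{r,k-1}-\eta\Big(\hat m_i^{r,k}/s_i^{r,k}+\alpha\Delta^r+\lambda x_i^{r,k-1}\Big).
\end{aligned}\tag{2}
$$
The server averages the final models to get $x^{r+1}$ and sets $\Delta^{r+1}=(x^r-x^{r+1})/(K\eta)$. It averages the block means of $v$ to get the block-constant vector $\bar v^{r+1}$.

This is Algorithm 2 of Liu et al. (2025), with the decay term given its usual shrinking sign. For $r\ge1$, write $\bar s^r=\sqrt{\bar v^r/(1-\beta_2^{rK})}+\epsilon$. All entries of $s_i^{r,k}$ and $\bar s^r$ lie in $[\epsilon,\Lambda\epsilon]$.

## 4 Theoretical Analysis

### (Q1) Which point does FedAdamW approach?

For a positive vector $\nu$, let $\|x\|_\nu^2=\sum_l\nu_lx_l^2$ and
$$
x(\nu)=\arg\min_x\ \hat f(x)+\tfrac12\|x\|_\nu^2 .
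$$
Define the normalized step size $\kappa=K\eta(\lambda+L/\epsilon)/(1-\alpha)^2$.

**Theorem 1 (Tracking).** *Let Assumptions 1–2 hold, $\kappa\le1/4$ and $1\le W<R$. Let $s\in[\epsilon,\Lambda\epsilon]^d$ be determined by the data and the rounds before $R-W$, and put $\nu=\lambda s$. Then*
$$
\mathbb E\|x^R-x(\nu)\|_\nu\le\max_{R-W\le r<R}\pi_r+5G\sqrt{\Lambda/\mu}\,\big(\sqrt\kappa+e^{-K\eta\lambda W}\big),
$$
*where $\pi_r=\mathbb E\max_{i,k}\|(s/s_i^{r,k}-1)\,\hat m_i^{r,k}\|_{1/\nu}$. This also holds conditionally on the data, and for any rule that produces denominators $s_i^{r,k}\in[\epsilon,\Lambda\epsilon]^d$.*

The proof is in **Appendix A**. With $s=\bar s^{R-W}$, the theorem compares the output to a ridge solution with $B$ data-dependent weights.

## 5 Generalization Analysis

### (Q2) How much can $B$ data-dependent weights overfit?

Define
$$
\Gamma(\nu)=\sup_{x,z}\|\nabla\ell(x;z)\|^2_{1/\nu},\qquad
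\Xi(\nu)=\|x^\star\|_\nu^2+\|\nabla\hat f(x^\star)\|_{1/\nu}^2 .
$$

**Theorem 2 (All block-wise ridge solutions).** *Let Assumptions 1–3 hold, and let $p\ge p_0:=B\ln(2+2n\ln\Lambda)+\ln(6\log_2n)$. With probability at least $1-e^{p_0-p}$, every block-constant $\nu\in[\mu,\Lambda\mu]^d$ satisfies*
$$
f(x(\nu))-f^\star\le C\Big(\Xi(\nu)+\frac{\Gamma(\nu)\sqrt p\,\ln n}{n}+\frac pn\sqrt{\Gamma(\nu)\Xi(\nu)}\Big).\tag{3}
$$

The bound can be evaluated at the weights that a run actually produces. The width $\Lambda$ of their admissible range enters only through $p_0$. Passing to the worst case gives the next result.

**Theorem 3 (Upper bound).** *Let Assumptions 1–3 hold, $B\le n$, $\kappa\le1/4$ and $1\le W<R$. Both $\mathbb Ef(x^R)-f^\star$ and $\mathbb E[f(x^R)-\hat f(x^R)]$ are at most*
$$
C\ln^{3/2}\!\big(n(2+\ln\Lambda)\big)\,\mathcal E_B+\frac{2G^2}{\mu}\Big(\omega+5\sqrt\Lambda\,\big(\sqrt\kappa+e^{-K\eta\lambda W}\big)\Big),
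$$
*where $\omega=\max_{R-W\le r<R}\mathbb E\max_{i,k}\|\bar s^{R-W}/s_i^{r,k}-1\|_\infty$. Moreover:*

*(a) For algorithm (2), $\omega\le\Lambda\sqrt{WK(1-\beta_2)+W/R}$.*

*(b) If the clients instead use $\bar s^{R-W}$ as their denominator in the last $W$ rounds, the bound holds with $\omega=0$ for every $\beta_2$.*

Both proofs are in **Appendix B**. For weights chosen independently of the data, classical stability bounds the expected excess risk by $O(\Lambda\mu D^2+G^2/(\mu n))$ for every $B$. The dependence on $B$ in (1) is therefore the cost of estimating the weights from the training set.

**Remark (the term $\omega$ cannot be dropped).** Fix $\beta_2<1$. Take $d=K=1$, $\alpha=0$, $\eta\lambda\le1$, and four clients that always participate. Give them deterministic losses with slopes $g_i=1,1,1,-3-\varsigma$ on $x\le1$, bent beyond $1$ so that $f$ has a minimizer. While $x^r\le0$, the denominators are $\sqrt{(1-\vartheta)\operatorname{mean}(g^2)+\vartheta g_i^2}+\epsilon$ with $\vartheta\in[1-\beta_2,1]$. For small $\varsigma>0$, the average of $g_i/s_i$ is positive throughout this range. Hence $x^r\le0$ forever, and the excess risk is at least $\varsigma/4$ for every $n$. This is the known bias of client-specific denominators (cf. Chen, Li, and Li 2020).

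### (Q3) Does FedAdamW really pay this price?

**Theorem 4 (Lower bound).** *Let $N$ be even, $B\le n$, $2\epsilon\le G_g\le G$ and $\epsilon\le G/(6\sqrt B)$. Fix any $\lambda,D>0$ and any $K,S,\alpha,\beta_1$ and batch size. There are an instance with $B$ blocks, satisfying Assumptions 1–3 for some finite $d$ and $L$, and a number $\eta_0>0$, such that algorithm (2) satisfies*
$$
\liminf_{R\to\infty}\ \mathbb Ef(x^R)-f^\star\ \ge\ c\min\Big\{GD,\ \frac{\mathcal E_B}{\sqrt{\ln n}}\Big\}
$$
*whenever $\eta\le\eta_0$ and $1-\beta_2\le\eta_0$.*

The proof is in **Appendix C**. We want different training sets to have far-apart ridge solutions. Stability prevents this for training sets that differ in few examples. We therefore give training sets within distance about $B/\ln n$ very different patterns of weights. The loss then has to separate only distant training sets, which it can do with gradients smaller by a factor of about $\sqrt{B/\ln n}$. Two groups of clients transmit the pattern through opposite gradients, which cancel in the mean but remain in the second moment.

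**Corollary 5 (Sample complexity).** *Under the parameter conditions of Theorem 4, take the upper limit of the expected excess risk as $R\to\infty$, and then as $\eta\to0$ and $(1-\beta_2)/\eta\to0$. Its supremum over instances, with $d$ and $L$ unrestricted and truncated at $GD$, is $\tilde\Theta(\min\{GD,\mathcal E_B\})$. Furthermore,*
$$
\min_{\lambda>0}\mathcal E_B=\sqrt\Lambda\,GD\Big(\frac{2B^{1/4}}{\sqrt n}+\frac Bn\Big),
\quad\text{attained at}\quad\lambda=\frac{GB^{1/4}}{\epsilon D\sqrt{\Lambda n}} .
$$
*Thus, for $\delta$ below an absolute constant and $\lambda$ chosen before the instance, the sample size $n\ge B$ needed for excess risk $\delta GD$ is*
$$
\tilde\Theta\big(\Lambda\sqrt B/\delta^2+\sqrt\Lambda\,B/\delta\big).
$$

*Proof.* With $W=\lceil(\eta(1-\beta_2))^{-1/2}\rceil$, the remainder in Theorem 3(a) tends to zero. Theorem 4 gives the lower bound. Balancing the first two terms of (1) gives the rest. ∎

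## 6 Conclusion

On convex losses with slowly varying denominators, the worst-case generalization of FedAdamW is governed by the number of shared second moments rather than the number of parameters. Coarser blocks therefore reduce the worst-case sample requirement as well as the communication.

Our results are worst-case statements and do not cover nonconvex networks. The hard instances have very large dimension and smoothness constant, so better rates may hold when either is small. We also leave open the optimal rate when the denominators keep changing on the time scale of the weight decay.

## Appendix A: Proof of Theorem 1

Put $A=G/\epsilon$, $\gamma=K\eta/(1-\alpha)$ and $\tau=\gamma/(1-\alpha)$, so that $\tau\lambda\le\kappa\le1/4$. Let $\operatorname{avg}$ denote the average over the clients and local steps of a round. Define
$$
U^r=\operatorname{avg}\big(\hat m_i^{r,k}/s_i^{r,k}+\lambda x_i^{r,k-1}\big),\qquad \bar x^r=x^r-\alpha\gamma\Delta^r .
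$$
Then $\Delta^{r+1}=\alpha\Delta^r+U^r$ and $\bar x^{r+1}=\bar x^r-\gamma U^r$.

**Boundedness.** We claim that, for $0\le k\le K$,
$$
\|\bar x^r\|\le 2A/\lambda,\qquad\|\Delta^r\|\le\frac{4A}{1-\alpha},\qquad\|x_i^{r,k}-\bar x^r\|\le4\tau A .\tag{4}
$$
The first two bounds hold at $r=0$. Suppose they hold in round $r$. Then $\|x^r-\bar x^r\|\le4\alpha\tau A$. A local step from a point of norm at most $3A/\lambda$ has length at most $4\eta A/(1-\alpha)$. Since $4\tau A\le A/\lambda$, induction on $k$ gives the third bound, the bound on $\Delta^{r+1}$, and $\|U^r\|\le4A$. Finally,
$$\|\bar x^{r+1}\|\le(1-\gamma\lambda)2A/\lambda+2\gamma A=2A/\lambda .$$

**A perturbed gradient step.** Each $\hat m_i^{r,k}$ is a convex combination of mini-batch gradients with deterministic weights. Let $g^r(x)$ be $\operatorname{avg}\hat m_i^{r,k}$ with all these gradients evaluated at $x$. It is the gradient of a random convex combination of training losses, and its mean given the past is $\nabla\hat f(x)$. By (4), for any $s\ge\epsilon$,
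$$
\bar x^{r+1}=\bar x^r-\gamma\Big(g^r(\bar x^r)/s+\lambda\bar x^r+\operatorname{avg}\big[(1/s_i^{r,k}-1/s)\hat m_i^{r,k}\big]+e^r\Big),\qquad\|e^r\|\le4\kappa A .\tag{5}
$$

**Contraction.** Consider the map $x\mapsto(1-\gamma\lambda)x-\gamma g^r(x)/s$. In the coordinates $\sqrt s\,x$, it is $1-\gamma\lambda$ times a gradient step of size at most $2\epsilon/L$ on a convex $L/\epsilon$-smooth function. Such a step is nonexpansive. So the map is a $(1-\gamma\lambda)$-contraction in $\|\cdot\|_\nu$.

Let $\tilde x^r$ follow these maps from $\tilde x^{R-W}=\bar x^{R-W}$. We have $\|y/s\|_\nu=\lambda\|y\|_{1/\nu}$ and $\|y\|_\nu\le\sqrt{\Lambda\mu}\|y\|$. Summing the errors in (5) gives
$$
\mathbb E\|\bar x^R-\tilde x^R\|_\nu\le\max_r\pi_r+4\kappa G\sqrt{\Lambda/\mu}.
$$
The mean map is also a $(1-\gamma\lambda)$-contraction, and it fixes $x(\nu)$. Hence
$$
\mathbb E\|\tilde x^{r+1}-x(\nu)\|_\nu^2\le(1-\gamma\lambda)^2\,\mathbb E\|\tilde x^r-x(\nu)\|_\nu^2+\gamma^2\lambda^2G^2/\mu .
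$$
Since $\|x(\nu)\|\le G/\mu=A/\lambda$, this yields
$$\mathbb E\|\tilde x^R-x(\nu)\|_\nu\le G\sqrt{\Lambda/\mu}\,\big(3e^{-\gamma\lambda W}+\sqrt\kappa\big).$$
Add $\|x^R-\bar x^R\|_\nu\le4\kappa G\sqrt{\Lambda/\mu}$ and use $8\kappa\le4\sqrt\kappa$. ∎

## Appendix B: Proofs of Theorems 2 and 3

### B.1 One fixed weight vector

We show that for fixed $\nu$ and $p\ge1$, inequality (3) fails with probability at most $6e^{-p}\log_2n$.

Rescale the coordinates so that $\nu=1$. The losses are then $\sqrt\Gamma$-Lipschitz. For nonempty $I\subseteq[n]$, let $\hat f_I$ be the average loss over $I$, and let $x_I$ minimize $\hat f_I+\frac12\|\cdot\|^2$. Write $\hat x=x_{[n]}$ and $x_{-J}=x_{[n]\setminus J}$. Strong convexity gives
$$
\|x_I-x\|\le\|\nabla\hat f_I(x)+x\|\quad\text{for all }x.\tag{6}
$$
In particular, exchanging one element of $I$ moves $x_I$ by at most $2\sqrt\Gamma/|I|$.

Let $\mathbb E_J$ average over subsets $J$ of a given size $m\le n/2$, with the data fixed. The variance formula for sampling without replacement gives
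$$
\mathbb E_J\|\nabla\hat f_{[n]\setminus J}(x)-\nabla\hat f(x)\|^2\le\frac{m\Gamma}{(n-m)(n-1)}\le\frac{4m\Gamma}{n^2}.\tag{7}
$$
Apply (6) and (7) at $x=\hat x$. For *every* data set,
$$
\mathbb E_J\|x_{-J}-\hat x\|^2\le4m\Gamma/n^2.\tag{8}
$$

Define
$$
\rho_j(x)=\ell(x;z_j)-\ell(x^\star;z_j)-\langle\nabla\ell(x^\star;z_j),x-x^\star\rangle .
$$
This function is nonnegative and $2\sqrt\Gamma$-Lipschitz, and it vanishes at $x^\star$. Let $\bar\rho_j$ be its mean over $z_j$, let $\rho_I$ be its average over $j\in I$, and put $e_j=\bar\rho_j-\rho_j$. Since $\nabla f(x^\star)=0$,
$$
f(\hat x)-f^\star=\rho_{[n]}(\hat x)+E_0,\qquad E_0=\frac1n\sum_je_j(\hat x).\tag{9}
$$
Let $m_*\in(n/4,n/2]$ be a power of two. For $m=1,2,4,\dots,m_*$, define
$$
E_m=\mathbb E_{|J|=m}\ \frac1m\sum_{j\in J}e_j(x_{-J}).
$$
By (8), $E_0-E_1\le8\Gamma/n$.

**Step 1: consecutive scales.** Choose $J\subset J'$ uniformly with sizes $m$ and $2m\le m_*$. Given $J'$, the set $J$ is a uniform half of it. Therefore
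$$
E_m-E_{2m}=\mathbb E_{J,J'}\frac1m\sum_{j\in J}\big(e_j(x_{-J})-e_j(x_{-J'})\big).
$$
Write the inner sum as $2\sqrt{m\Gamma}\,\|x_{-J}-x_{-J'}\|\,Y$, with $Y=0$ if the two points coincide.

Fix $J,J'$ and condition on the data outside $J$. Both points are then fixed, and the summands are independent and centered. By Hoeffding's lemma, $Y$ is sub-Gaussian with variance proxy $1$, so $\mathbb Ee^{Y^2/4}\le\sqrt2$. Jensen's and Markov's inequalities now give $\mathbb E_{J,J'}Y^2\le4p$, except with probability $\sqrt2e^{-p}$ over the data.

By (8), the root mean square of $\|x_{-J}-x_{-J'}\|$ is at most $5\sqrt{m\Gamma}/n$. Cauchy–Schwarz gives
$$
E_m-E_{2m}\le20\,\Gamma\sqrt p/n .\tag{10}
$$

**Step 2: training and validation errors.** Let $q_I=\nabla\hat f_I(x^\star)+x^\star$. Comparing the regularized objective at $x_I$ and $x^\star$ gives
$$\rho_I(x_I)+\langle q_I,x_I-x^\star\rangle+\tfrac12\|x_I-x^\star\|^2\le0 .$$
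Together with (6), this shows
$$
\rho_I(x_I)\le\tfrac12\|q_I\|^2,\qquad\|x_I-x^\star\|\le\|q_I\|.\tag{11}
$$
We have $\|q_{[n]}\|^2\le2\Xi$. For $|J|=m_*$ and $I=[n]\setminus J$, (7) gives $\mathbb E_J\|q_I\|^2\le2\Xi+2\Gamma/n$.

Exchange a uniform $j\in J$ with a uniform element of $I$, obtaining $I'$. Then $I'$ is a uniform set of its size, and $j$ is a uniform element of it. The exchange changes $\rho_j$ at the solution by at most $8\Gamma/n$. So, for every data set,
$$
V:=\mathbb E_J\,\rho_J(x_{-J})\le\mathbb E_J\,\rho_I(x_I)+8\Gamma/n\le\Xi+9\Gamma/n.\tag{12}
$$

**Step 3: the top scale.** For $|J|=m_*$, put $a_J=2\sqrt\Gamma\|x_{-J}-x^\star\|$ and
$$
Z=\Big(\frac1{a_J}\sum_{j\in J}\big(\tfrac12\bar\rho_j-\rho_j\big)(x_{-J})\Big)_+ ,
$$
with $Z=0$ if $a_J=0$. Given the data outside $J$, the values $\rho_j(x_{-J})$ are independent and lie in $[0,a_J]$. The inequality $e^{-y}\le1-y/2$ on $[0,1]$ gives $\mathbb Ee^Z\le2$.

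The function $y\mapsto\cosh\sqrt y$ is convex, so $\mathbb E\cosh\sqrt{\mathbb E_JZ^2}\le2$. Hence $\mathbb E_JZ^2\le p^2$, except with probability $4e^{-p}$. Using $e_j=\rho_j+2(\frac12\bar\rho_j-\rho_j)$ and (11),
$$
E_{m_*}\le V+\frac2{m_*}\mathbb E_J[a_JZ]\le V+\frac{16p}{n}\sqrt{2\Gamma\Xi+2\Gamma^2/n}.\tag{13}
$$

If $p\le n$, then $p/n^{3/2}\le\sqrt p/n$, and (9)–(13) give (3). If $p>n$, then (11) gives $f(\hat x)-f^\star\le\sqrt{2\Gamma\Xi}$, which implies (3) directly.

### B.2 Proof of Theorem 2

Apply B.1 to all block-constant vectors with entries in $\{\mu(1+1/n)^j:j\ge0\}\cap[\mu,\Lambda\mu]$. There are at most $(2+2n\ln\Lambda)^B$ of them, so the total failure probability is at most $e^{p_0-p}$.

Any admissible $\nu$ has a grid point $\nu'$ with $\nu'\le\nu\le(1+1/n)\nu'$. Since $\nu'x(\nu')=-\nabla\hat f(x(\nu'))$, the weighted form of (6) gives
$$
\|x(\nu)-x(\nu')\|_\nu\le\|(\nu-\nu')x(\nu')\|_{1/\nu}\le\sqrt{\Gamma(\nu)}/n .
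$$
So the two risks differ by at most $\Gamma(\nu)/n$. Also $\Gamma(\nu')\le2\Gamma(\nu)$ and $\Xi(\nu')\le2\Xi(\nu)$. ∎

### B.3 Proof of Theorem 3

Take $\nu=\lambda\bar s^{R-W}$. Then $\Gamma(\nu)\le G^2/\mu$. Independence gives $\mathbb E\|\nabla\hat f(x^\star)\|^2\le G^2/n$, so
$$\mathbb E\,\Xi(\nu)\le\Lambda\mu D^2+G^2/(\mu n).$$
By Theorem 2, the smallest $p\in\{p_0,p_0+1,\dots\}$ for which (3) holds has second moment at most $Cp_0^2$. By Cauchy–Schwarz,
$$
\mathbb Ef(x(\nu))-f^\star\le C\Big(\Lambda\mu D^2+\frac{G^2\sqrt{p_0}\ln n}{\mu n}+\frac{p_0}n\Big(\sqrt\Lambda\,GD+\frac{G^2}{\mu\sqrt n}\Big)\Big).
$$
Because $B\le n$, this is bounded by the first term of the theorem.

For the gap, convexity and (11) give $\hat f(x^\star)-\hat f(x(\nu))\le\sqrt2\,\Xi(\nu)$, and $\mathbb E\hat f(x^\star)=f^\star$. Theorem 1 transfers both bounds to $x^R$, since $\pi_r\le\omega G/\sqrt\mu$ and the losses are $G/\sqrt\mu$-Lipschitz in $\|\cdot\|_\nu$. This also proves (b).

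For (a), let $1\le r_0\le r<r_0+W$ and $j=(r-r_0)K+k$. Block averaging preserves $\bar v^{r_0}$. So $(s_i^{r,k}-\epsilon)^2$ is a convex combination of $(\bar s^{r_0}-\epsilon)^2$ and a vector in $[0,G_g^2]^d$. The weight of the latter is
$$
\frac{1-\beta_2^j}{1-\beta_2^{r_0K+j}}\le j(1-\beta_2)+\frac j{r_0K+j}.
$$
Here we used $(1-\beta)/(1-\beta^l)\le1-\beta+1/l$, which follows from $l\beta^l\le\sum_{i<l}\beta^i$. Therefore
$$
\|s_i^{r,k}-\bar s^{r_0}\|_\infty\le G_g\sqrt{WK(1-\beta_2)+W/(r_0+W)}.\tag{14}
$$
Take $r_0=R-W$ and divide by $\epsilon$. ∎

## Appendix C: Proof of Theorem 4

Put $c_0=10^{-6}$ and $M=\max\{B-2,1\}$. An example is a pair $(z,\chi)$. The symbol $z$ is drawn from a distribution $P$ on a finite alphabet. The sign $\chi$ is $+1$ on half of the clients and $-1$ on the others. We write $o(1)$ for terms that vanish as $(\eta,1-\beta_2)\to0$ with the instance fixed.

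### C.1 Two devices and the bias term

**Smoothing.** We build piecewise affine convex losses and replace each by its Moreau envelope with parameter $1/L$. The envelope is convex and $L$-smooth. It lies at most $G^2/(2L)$ below the original and has the same infimum and minimizers. Its gradients are convex combinations of the original slopes. For large $L$, it keeps the original gradient at any finitely many prescribed points where a single piece is active.

**Replication.** To replicate a block $k$ times, replace each of its variables by $k$ coordinates, and let the loss read their sum divided by $\sqrt k$. This preserves convexity, Euclidean gradient norms, smoothness and the least norm of a minimizer. Ridge solutions with block-constant weights are spread evenly over the copies. Gradient entries are divided by $\sqrt k$. Any unused block gets one coordinate that the loss ignores.

A **heavy block** has two variables $(\xi,y_0)$, replicated $k_1=\lceil G^2/G_g^2\rceil$ times. The variable $y_0$ enters only through the added loss $\chi Gy_0/4$, which cancels in $f$. Put
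$$
s_1=\epsilon+\frac{G}{4\sqrt{2k_1}},\qquad\mu_1=\lambda s_1\in\big[\max\{\mu,\Lambda\mu/8\},\ \Lambda\mu\big].
$$
Suppose $|\partial_\xi\ell|\le26c_0G$. Then all gradient entries in this block are at most $G_g$, and $\bar s^r\in[s_1,(1+104c_0)s_1]$ on it. By (14) with $W=1$,
$$
|s_1/s_i^{r,k}-1|\le10^{-3}\quad\text{on the heavy block},\tag{15}
$$
for large $r$ and small $1-\beta_2$.

**The bias instance.** Use one heavy block with the smoothed loss $g_0(D/2-\xi)_+$, where $g_0=c_0\min\{G,\mu_1D\}$. For large $L$, the ridge solution with weight $\mu_1$ is $g_0/\mu_1\le c_0D$. The copies of $\xi$ follow (2) for this loss, so Theorem 1 applies to them. With $W=\lfloor R/2\rfloor$ and (15), it gives $\limsup_R\mathbb E|\xi^R|\le2c_0D+o(1)$. The excess risk is thus eventually at least
$$g_0D/4\ge c\min\{GD,\Lambda\mu D^2\}.$$

This proves the theorem if $\Lambda\mu D>G$. **From now on assume $\Lambda\mu D\le G$.**

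### C.2 Separating the training sets

A *separating system* consists of $P$, a family $\mathcal T$ of sets of symbols, patterns $\sigma_T\in\{0,1\}^M$, and vectors $\phi_T$ and $\psi_{T,z}$ for $z\in T\in\mathcal T$, such that:

1. $\|\phi_T\|^2\le2$, $\langle\phi_T,\phi_{T'}\rangle\ge0$, $\|\psi_{T,z}\|\le\Psi$, and $\langle\psi_{T,z},\phi_T\rangle=0$.
2. For distinct $T,T'\ni z$, we have $\langle\psi_{T,z},\phi_{T'}\rangle\ge0$. Moreover, either this product is at least $1/4$, or $\sigma_T$ and $\sigma_{T'}$ differ in at least $M/4$ places.

Call a sample *good* if its set of symbols $T$ belongs to $\mathcal T$ and $\sum_j\psi_{T,z_j}=0$. Let $\mathfrak m=\mathbb E[\mathbf 1_{\rm good}(1-P(T))]$.

**Lemma 6.** *(i) Let $h=1+\lfloor M/(24\ln n)\rfloor$. There is a separating system with $\Psi=2n/\sqrt h$ and $\mathfrak m\ge1/4$, in which $\sigma\equiv0$ if $M=1$.*

*(ii) If $M\ge12$, there is one with $\Psi=0$ and $\mathfrak m\ge M/(72n)$.*

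*Proof.* By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of the cube. Suppose each set must be separated from fewer than $e^{M/8}$ others. Then patterns can be assigned greedily, as in the Gilbert–Varshamov bound.

(ii) Let $q=\lfloor M/6\rfloor-1\ge M/18$. Take $q$ symbols of probability $1/n$ and one more symbol with the remaining mass. Let $\mathcal T$ contain all $2^{q+1}\le e^{M/8}$ subsets. Separate every pair by patterns, and set $\phi=\psi=0$. Every sample is good. Each rare symbol is absent with probability $(1-1/n)^n\ge1/4$.

(i) Let $P$ be uniform on $n^2$ symbols, and let $\mathcal T$ contain all $n$-element sets. Fewer than $n^{3(h-1)}\le e^{M/8}$ other sets $T'$ satisfy $|T\setminus T'|<h$, so these pairs can be separated by patterns. If $M=1$, there are no such pairs.

Take orthonormal vectors $\mathbf e_U$ indexed by sets of symbols. For $1\le k\le k_0:=\lceil n/h\rceil$, define
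$$
\phi_T^k=\binom nk^{-1/2}\sum_{U\subseteq T,\,|U|=k}\mathbf e_U,\qquad
\psi_{T,z}^k=\binom nk^{-1/2}\sum_{U\subseteq T,\,|U|=k}\Big(\frac nk\mathbf 1_{z\in U}-1\Big)\mathbf e_U .
$$
Counting subsets gives $\|\phi_T^k\|=1$, $\|\psi^k_{T,z}\|^2=n/k-1$, and $\sum_{z\in T}\psi_{T,z}^k=0$. For $z\in T\cap T'$ and $j=|T\setminus T'|$, it also gives
$$
\langle\psi_{T,z}^k,\phi_{T'}^k\rangle=\frac jn\cdot\frac{\binom{n-j-1}{k-1}}{\binom{n-1}{k-1}}\ \ge\ \frac jn\Big(1-\frac{(k-1)j}{n-1}\Big)_+ .
$$
The inequality is a union bound: the ratio is the probability that a random $(k-1)$-subset of $n-1$ elements avoids $j$ given ones. Now set
$$
\phi_T=\sum_{k\le k_0}(kk_0)^{-1/4}\phi_T^k,\qquad\psi_{T,z}=\sum_{k\le k_0}(kk_0)^{1/4}\psi_{T,z}^k .
$$
Different values of $k$ are orthogonal, $\sum_{k\le k_0}k^{-1/2}\le2\sqrt{k_0}$, and $h\le n$. Hence $\|\phi_T\|^2\le2$ and $\|\psi_{T,z}\|^2\le2nk_0\le4n^2/h$. The sign and orthogonality conditions follow from the formulas above.

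If $j\ge h$, then $k_0\ge(n-1)/j$, and
$$
\langle\psi_{T,z},\phi_{T'}\rangle\ge\frac jn\int_0^{(n-1)/j}\Big(1-\frac{xj}{n-1}\Big)dx=\frac{n-1}{2n}\ge\frac14 .
$$
With probability at least $1/2$, the $n$ sampled symbols are distinct. Such a sample is good and has $1-P(T)\ge1/2$. ∎

**Lemma 7.** *For either system of Lemma 6, there is an instance satisfying Assumptions 1–3 such that, for small enough $\eta$ and $1-\beta_2$,*
$$
\liminf_R\mathbb Ef(x^R)-f^\star\ge\frac{\mathfrak m\,Gt}{10},\qquad t=c_0\min\Big\{D\sqrt{\mu_1/\mu},\ \frac G{\mu\Psi}\Big\}.
$$
*Here $G/0=\infty$, and $\mu_1$ is replaced by $\mu$ when $B\le2$.*

We prove Lemma 7 in C.3–C.5. Note that $\mu t\le t\sqrt{\mu\mu_1}\le c_0\mu_1D\le c_0G$.

### C.3 The main loss

Take new orthonormal vectors $e_T$, orthogonal to all $\phi$ and $\psi$, and put $a_T=\phi_T+e_T$. On $\mathbb R^M$, define
$$
u_T=\frac{36}{\sqrt M\,(2+\sigma_T)},\qquad Q(u)=\frac12\sum_b\Big(u_b-\frac{36}{\sqrt M}\Big)^2 .
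$$
Then $\nabla Q(u_T)=-(1+\sigma_T)u_T$, $Q(u_T)>0$ and $Q(0)=648$. For $z\in T$, let
$$
\Pi_{T,z}(a,u)=Q(u_T)+\langle\nabla Q(u_T),u-u_T\rangle-\langle a_T+16\psi_{T,z},\,a-a_T\rangle .
$$
For distinct $T,T'\ni z$,
$$
(\Pi_{T',z}-\Pi_{T,z})(a_{T'},u_{T'})\ \ge\ \tfrac12\|u_T-u_{T'}\|^2-3+16\langle\psi_{T,z},\phi_{T'}\rangle\ \ge\ 1.\tag{16}
$$
Indeed, by property 2, either the first term is at least $9/2$ or the last is at least $4$.

With $\xi_0=26t\sqrt{\mu/\mu_1}$, define
$$
\ell^{\rm main}(a,u,\xi;z)=\max\Big\{0,\ \max_{T\ni z}\big[\mu t^2\,\Pi_{T,z}(a/t,u/t)+\mu_1\xi_0(\xi_0-\xi)\big],\ \max_{T\not\ni z}\tfrac G2\big(\langle e_T,a\rangle-\tfrac t2\big)\Big\}.
$$
It has three properties.

- **Slopes.** We have $|\partial_{u_b}\ell^{\rm main}|\le24\mu t/\sqrt M$ and $|\partial_\xi\ell^{\rm main}|\le26t\sqrt{\mu\mu_1}\le26c_0G$. Since $\mu t\Psi\le c_0G$, every piece is $G/2$-Lipschitz.
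- **Minimizer.** We have $\Pi_{T,z}(0,0)\le651$ and $\mu_1\xi_0^2=676\mu t^2$. So every main loss attains its minimum $0$ at $(0,0,2\xi_0)$. This point has norm at most $D/2$.
- **Ridge solution.** At $x_T=(ta_T,tu_T,\xi_0)$ and for $z\in T$, (16) shows that only the piece indexed by $T$ is active. On a good sample the $\psi$ terms cancel. The empirical gradient is therefore $-\nu_Tx_T$, where
$$
\nu_T=\big(\mu\text{ on }a,\quad\mu(1+\sigma_T)\text{ on }u,\quad\mu_1\text{ on }\xi\big).
$$
Hence $x_T$ is the ridge solution for the weights $\nu_T$.

### C.4 The signal loss and the blocks

Suppose $B\ge3$. Let $\mathcal H$ consist of all histograms of $n$ symbols, together with the vector $2nP$. For a histogram $H$ with support $T\in\mathcal T$, put $\sigma(H)=\sigma_T$. For the other elements of $\mathcal H$, put $\sigma(H)=0$. Let
$$
k_2=\Big\lfloor\frac{G^2}{32\epsilon^2M}\Big\rfloor\ge1,\qquad\zeta=\epsilon\sqrt{2k_2},\qquad\text{so that}\quad G/6\le\zeta\sqrt M\le G/4 .
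$$
Choose $\iota>0$ with $4n\iota\le G/4$ and $2n\iota/\mu\le D/2$. For $w$ indexed by symbols and $y\in\mathbb R^M$, define the $G/2$-Lipschitz convex loss
$$
\ell^{\rm sig}(w,y;z,\chi)=\max_{H\in\mathcal H}\Big\{\iota\langle H,w\rangle-\frac{\iota^2\|H\|^2}{2\mu}+\chi\zeta\langle\sigma(H),y\rangle\Big\}-2n\iota\,w_z .
$$
Let $w_H=\iota H/\mu$. Completing the square shows that only the piece $H$ is active at $(w_H,0)$. The gradient there is
$$
\big(\iota H-2n\iota\,\mathbf 1_z,\ \ \chi\zeta\sigma(H)\big),\tag{17}
$$
where $\mathbf 1_z$ is the indicator vector of $z$. For $H=2nP$, its population mean is zero. So the population signal loss has a minimizer of norm at most $D/2$.

Smooth both losses, with $L$ large enough to keep all gradients computed above and to give $G^2/(2L)\le Gt/40$. The full loss is $\ell^{\rm main}+\ell^{\rm sig}+\chi Gy_0/4$. Its summands use disjoint variables, so it is $G$-Lipschitz and $f$ has a minimizer of norm at most $D$.

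Next choose $\theta>0$ with
$$\theta\le\frac{\mu t}{20G},\qquad \frac{12LnG^2\theta}{\mu}\le(10^{-4}\epsilon)^2 .$$
The blocks are as follows.

- The **main block** contains $(a,w)$. It is replicated until all gradient entries are at most $\theta\epsilon$. Its denominators always lie in $[\epsilon,(1+\theta)\epsilon]$.
- The **heavy block** contains $(\xi,y_0)$.
- For $b\le M$, **switch block** $b$ contains $(u_b,y_b)$, replicated $k_2$ times. Its gradient entries are at most $\sqrt2\epsilon\le G_g$.

Thus Assumptions 1–3 hold. If $B\le2$, use only the smoothed main loss and put $(a,u,\xi)$ in the main block. In that case $\sigma\equiv0$ and $\nu_T\equiv\mu$.

### C.5 The second moments select the overfitting weights

Fix a good sample with histogram $H$ and support $T$. Expectations are now over the algorithm. Steps 1 and 2 are needed only for $B\ge3$.

**Step 1: the signal gradients converge.** Work with the replicated signal variables, and let
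$$\Phi(w,y)=\hat f^{\rm sig}(w,y)+\tfrac\mu2\|w\|^2 .$$
By (17), $\Phi$ attains its minimum $\Phi^\star$ at $(w_H,0)$. Convexity of $\hat f^{\rm sig}$ gives
$$
\Phi-\Phi^\star\le\langle\nabla_w\Phi,w-w_H\rangle-\tfrac\mu2\|w-w_H\|^2+\langle\nabla_y\Phi,y\rangle\le\frac{\|\nabla_w\Phi\|^2}{2\mu}+\langle\nabla_y\Phi,y\rangle .
$$
In round $r\ge1$, let $s$ equal $\epsilon$ on $w$ and $\bar s^r$ on $y$. Then
$$
\big\langle\nabla\Phi,\ \nabla\hat f^{\rm sig}/s+\lambda(w,y)\big\rangle=\frac{\|\nabla_w\Phi\|^2}{\epsilon}+\|\nabla_y\Phi\|_{1/s}^2+\lambda\langle\nabla_y\Phi,y\rangle\ \ge\ \lambda(\Phi-\Phi^\star).
$$

Use (5) with this $s$. By (14) with $W=1$, its two error terms have total norm at most $A(\theta+\omega_r+4\kappa)$, where $\omega_r=\Lambda\sqrt{K(1-\beta_2)+1/(r+1)}$. By (4), $\|\nabla\Phi(\bar x^r)\|\le3G$, and the step has length at most $4\gamma A$. Writing $\Phi_r=\mathbb E\Phi(\bar x^r)-\Phi^\star$, smoothness gives
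$$
\Phi_{r+1}\le(1-\gamma\lambda)\Phi_r+3\gamma GA(\theta+\omega_r+4\kappa)+8(L+\mu)\gamma^2A^2 .
$$
Hence $\limsup_r\Phi_r\le3G^2\theta/\mu+o(1)$.

The difference $\Phi-\Phi^\star$ is at least the average Bregman divergence of the $n$ signal losses from $(w_H,0)$. For a convex $L$-smooth function, that divergence is at least $1/(2L)$ times the squared gradient difference. Let $\mathrm{err}_r$ be the largest distance from (17) of an example's signal gradient at a local iterate of round $r$. Then
$$\mathrm{err}_r\le\sqrt{2Ln(\Phi(\bar x^r)-\Phi^\star)}+4L\tau A .$$
By the choice of $\theta$,
$$
\limsup_r\mathbb E\,\mathrm{err}_r^2\le(10^{-4}\epsilon)^2+o(1).\tag{18}
$$

**Step 2: the denominators approach the pattern.** A mini-batch gradient with components $(g_u,g_y)$ in switch block $b$ has root mean square $(\epsilon/\zeta)\sqrt{g_u^2+g_y^2}$ over that block. All examples in the batch share one sign $\chi$, and $|g_u|\le144c_0\zeta$. So this root mean square is within $144c_0\epsilon+\mathrm{err}_r$ of $\epsilon\sigma_{T,b}$.

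On that block, $\bar s^r-\epsilon$ is a weighted root mean square of these quantities over earlier steps. The weights are deterministic, and the weight of each fixed round tends to zero. The triangle inequality and (18) give
$$
\limsup_r\mathbb E\max_b|\bar s_b^r-\epsilon(1+\sigma_{T,b})|\le(144c_0+10^{-4})\epsilon+o(1).
$$
Now take $s=\nu_T/\lambda$. By (14) and (15), for small $\eta$ and $1-\beta_2$ and all large $r$,
$$\mathbb E\max_{i,k}\|s/s_i^{r,k}-1\|_\infty\le10^{-3}\quad\text{on the switch blocks},$$
and the same bound holds on the heavy block.

**Step 3: the model overfits.** The copies of $(a,u,\xi)$ follow (2) for the main loss. Apply Theorem 1 to them with $s=\nu_T/\lambda$ and $W=\lfloor R/2\rfloor$. The slope bounds in C.3 give, for large $r$,
$$
\pi_r\le\theta G/\sqrt\mu+10^{-3}(24+26)\,t\sqrt\mu\le t\sqrt\mu/10 .
$$
Hence $\limsup_R\mathbb E\|a^R-ta_T\|\le t/10+o(1)\le t/4$.

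For every $z\notin T$, the last family of pieces in $\ell^{\rm main}$ now gives
$$\liminf_R\mathbb E\,\ell^{\rm main}(x^R;z)\ge\frac{Gt}8-\frac{Gt}{40}=\frac{Gt}{10}.$$
The main losses are nonnegative with a common zero, and the other summands have nonnegative population excess risk. There are finitely many samples, so one $\eta_0$ serves them all. Averaging over samples proves Lemma 7. ∎

### C.6 Completing the proof

We have $M\ge B/3$, $h\ge B/(72\ln n)$ and $\mu_1\ge\mu$. Lemma 7 with system (i) therefore gives excess risk at least
$$c\min\Big\{GD,\ \frac{G^2\sqrt{B/\ln n}}{\mu n}\Big\}.$$
If $B\ge14$, system (ii) and $\mu_1\ge\Lambda\mu/8$ give $c\sqrt\Lambda\,BGD/n$. If $B<14$, the third term of (1) is at most seven times the sum of the first two, by the arithmetic–geometric mean inequality. The first term of (1) was obtained in C.1. Choosing the instance with the largest lower bound proves Theorem 4. ∎
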